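# How Long Can Nesterov's Path Minimize the Action? A Sharp Bound for All Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's ODE is the Euler–Lagrange equation of an action functional. Zhang, Orvieto and Daneshmand showed that, for quadratic objectives, its solution is a saddle point of this action on long time intervals. We remove the quadratic assumption and find the optimal time bound. Let the objective be any differentiable convex function with a minimizer, let $R$ be the initial distance to the minimizers, and let $\Delta$ be the initial optimality gap. Then Nesterov's path is a saddle point on $[0,T]$ whenever $T>4R/\sqrt\Delta$. The bound involves no curvature or smoothness constant, and the factor $4$ is optimal in every dimension. We also study the Bregman Lagrangian with a general mirror map and a constant scaling ratio $\theta\le1$. For $\theta>1/4$, every nonconstant path is a saddle point on long enough intervals. For $\theta<1/4$, every mirror map admits a nonconstant path that is a local minimizer on all intervals.

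## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}f(x),\tag{P}$$
where $f\in C^1(\mathbb R^d)$ is convex and attains its minimum $f^*$. Unless stated otherwise, $\nabla f$ need not be Lipschitz. Fix a starting point $x_0$ that is not a minimizer, and put
$$R=\operatorname{dist}(x_0,\arg\min f),\qquad \Delta=f(x_0)-f^*.$$

**Nesterov's ODE.** Su, Boyd and Candès (2016) derived the continuous-time limit of the accelerated method of Nesterov (1983):
$$\ddot X+\frac3t\dot X+\nabla f(X)=0,\qquad X(0)=x_0,\quad\dot X(0)=0.\tag{1}$$
We call any solution in $C^1([0,\infty))\cap C^2((0,\infty))$ a *Nesterov path*. It satisfies $f(X(t))-f^*\le 2R^2/t^2$.

**The action and the Bregman Lagrangian.** A Nesterov path is stationary, among curves with the same endpoints, for
$$J[Y]=\int_{t_1}^{t_2}t^3\Big(\tfrac12|\dot Y|^2-f(Y)\Big)\,dt.\tag{2}$$
Write $D_\psi(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle$. Wibisono, Wilson and Jordan (2016) placed (2) in the family of Bregman Lagrangians
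$$\mathcal L(Y,\dot Y,t)=e^{\alpha+\gamma}\big(D_\psi(Y+e^{-\alpha}\dot Y,Y)-e^{\beta}f(Y)\big).\tag{3}$$
Here $\alpha,\beta,\gamma$ are functions of time obeying the ideal scaling conditions $\dot\gamma=e^\alpha$ and $\dot\beta\le e^\alpha$.

**Earlier results on minimality.** Zhang, Orvieto and Daneshmand (2021) asked whether the stationary path is a minimizer. For a convex quadratic with largest Hessian eigenvalue $L$, they proved that it minimizes (2) on sufficiently short intervals and is a saddle point when $t_2-t_1>\sqrt{40/L}$. Their proofs use the fact that, for quadratics, the second variation does not depend on the path.

Morteza and Wright (2026) studied minimality at late times. For $f=|x|^p/p$ with $p\ge2$, they showed that the path is a local minimizer on all sufficiently late intervals exactly when $p=4$. In particular, a saddle point theorem valid for every convex $f$ must restrict the initial time $t_1$.

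**Related results on elliptic equations.** With damping $r/t$, equation (1) is the radial form of a semilinear elliptic system in dimension $r+1$, a connection that Morteza and Wright also use. For scalar equations, Cabré and Capella (2004) and Villegas (2007) proved that bounded nonconstant radial solutions are unstable up to dimension $10$, and this dimension is optimal. Fazly (2014) treated symmetric systems, and Villegas (2014) proved a dichotomy for solutions stable outside a ball. The qualitative loss of minimality in Euclidean geometry therefore has clear precedents, and we borrow from them the idea of perturbing along the velocity. To our knowledge, neither the sharp time bound nor the extension to mirror maps below was known.

**Contributions.**

1. In Section 3 we prove that every Nesterov path is a saddle point of (2) on $[0,T]$ once
$$T>\frac{4R}{\sqrt\Delta}$$
(Theorem 3). No smaller constant works, even for $C^\infty$ objectives with Lipschitz gradient in dimension one (Proposition 5).
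2. In Section 4 we treat (3) for a general mirror map and a constant ratio $\theta=\dot\beta/\dot\gamma$. We show that $\theta=1/4$ is the threshold above which every path is a saddle point on long intervals. Above it, a path can remain minimizing at late times only if it converges much faster than the guaranteed rate (Theorem 9).
3. In Section 5 we discuss consequences and the cases left open.

## 2 Background on minimizers, saddles and stability

A *displacement* on $[t_1,t_2]$ is a $C^1$ curve $h$ vanishing at both endpoints. A stationary path $X$ is a *local minimizer* if $J[X+h]\ge J[X]$ for all displacements of small enough $C^1$ norm. It is a *saddle point* if $J[X+h]-J[X]$ takes both signs for arbitrarily small displacements.

**The increment.** For a Nesterov path, the terms linear in $h$ cancel after an integration by parts. This leaves the exact formula
$$J[X+h]-J[X]=\int_{t_1}^{t_2}t^3\Big(\tfrac12|\dot h|^2-D_f(X+h,X)\Big)\,dt.\tag{4}$$

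**Stability.** We call $X$ *stable* on an open interval $I$ if, for each compact $K\subset I$, the increment is nonnegative for all sufficiently small $C^1$ displacements supported in $K$. This property is unchanged by a $C^1$ change of the time variable.

If $X$ is not stable on $I$, there is a compact $K\subset I$ such that $X$ is not a local minimizer on any interval containing $K$. To obtain a saddle point, it then suffices to find a compactly supported variation that increases the action, and to enlarge $K$.

## 3 The action with damping $3/t$ for a general convex objective

We first derive an inequality that every stable path satisfies (Sections 3.1 and 3.2). Combining it with convexity gives the main theorem (Section 3.3). Section 3.4 shows that the constant is optimal, and Section 3.5 deals with short intervals.

### 3.1 Rescaling and energy identities

Fix $T>0$. Translate so that the minimizer nearest to $x_0$ is the origin. Set $s=2t^2/T^2$ and $\tilde f=T^2(f-f^*)/8$, and let primes denote $d/ds$. The interval $[0,T]$ becomes $[0,2]$. Up to a positive factor and an additive constant, the action becomes
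$$A[Y]=\int\Big(\tfrac12s^2|Y'|^2-s\tilde f(Y)\Big)\,ds.$$
Along the path, write
$$V=X',\qquad F=\tilde f(X),\qquad G=\nabla\tilde f(X),\qquad W=sX,\qquad Z=W'=X+sV.$$
Equation (1) takes the equivalent forms
$$(s^2V)'=-sG,\qquad(sV)'=-G-V,\qquad W''=-G.\tag{5}$$
The initial condition gives $V(s)=-s^{-2}\int_0^s\sigma G(\sigma)\,d\sigma$, so $V$ is bounded on $(0,2]$. Since $F'=\langle G,V\rangle$, we obtain
$$\big(F+\tfrac s2|V|^2\big)'=-\tfrac32|V|^2,\qquad\big(\tfrac12s^4|V|^2\big)'=-s^3F'.\tag{6}$$

Convexity gives $0\le F\le\langle G,X\rangle$. The Lyapunov function of Su et al. (2016) is $sF+\frac12|Z|^2$, and its derivative is $F-\langle G,X\rangle$. Hence
$$2sF+|Z|^2\le R^2.\tag{7}$$

### 3.2 A stability inequality that does not use the Hessian

We perturb the path in two steps. First we run the same curve on a different clock, which does not require differentiating $\nabla f$. Then we add an arbitrary displacement, whose effect is controlled by convexity.

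For $\rho\in C^1([0,2])$, define
$$Q_\rho=\int_0^2\Big(s^2\rho'^2-s\rho\rho'-\tfrac12\rho^2\Big)|V|^2\,ds,\qquad N_\rho(s)=(s\rho'-\rho)V-\int_1^s\rho'G\,d\sigma.$$

**Lemma 1 (Stability inequality).** *If $X$ is stable for $s\in(0,2)$ and $\rho(2)=0$, then*
$$\min_{c\in\mathbb R^d}\int_0^2|N_\rho-c|^2\,ds\le Q_\rho.\tag{8}$$

*Proof.* Suppose first that $\rho$ has compact support in $(0,2)$. For small $\varepsilon$, let $\phi(s)=s-\varepsilon\rho(s)$ and $X_\varepsilon=X\circ\phi^{-1}$. Then $X_\varepsilon-X$ is supported in a fixed compact set and tends to zero in $C^1$. A substitution and an integration by parts give
$$A[X_\varepsilon]=\text{const}+\frac12\int_0^2\phi^2\Big(\frac{|V|^2}{\phi'}+F'\Big)\,ds.$$
We have
$$\phi^2/\phi'=s^2+\varepsilon(s^2\rho'-2s\rho)+\varepsilon^2(s\rho'-\rho)^2+O(\varepsilon^3).$$
By (6), $\int gF'=\frac12\int(sg'-3g)|V|^2$ for every compactly supported $C^1$ function $g$. Apply this to $g=-2s\rho$ and to $g=\rho^2$. The terms of order $\varepsilon$ cancel, and
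$$A[X_\varepsilon]-A[X]=\tfrac12\varepsilon^2Q_\rho+O(\varepsilon^3).\tag{9}$$

Now take $\zeta\in C_c^\infty((0,2),\mathbb R^d)$ and $h=\zeta/s$. Then $s^2h'=s\zeta'-\zeta$ and $\int s^2|h'|^2=\int|\zeta'|^2$. Convexity gives $\tilde f(X_\varepsilon+\varepsilon h)\ge\tilde f(X_\varepsilon)+\varepsilon\langle\nabla\tilde f(X_\varepsilon),h\rangle$. Therefore
$$A[X_\varepsilon+\varepsilon h]\le A[X_\varepsilon]+\varepsilon B(\varepsilon)+\tfrac12\varepsilon^2\int|\zeta'|^2,$$
where, after the same substitution,
$$B(\varepsilon)=\int_0^2\Big(\langle V,(s\zeta'-\zeta)\circ\phi\rangle-\phi'\langle G,\zeta\circ\phi\rangle\Big)\,ds.$$
This function is smooth in $\varepsilon$. Integrating by parts and using (5), we find $B(0)=0$ and
$$\begin{aligned}B'(0)&=\int\big(-\langle\rho sV,\zeta''\rangle+\langle G,(\rho\zeta)'\rangle\big)\\&=\int\big(\langle(s\rho'-\rho)V,\zeta'\rangle+\rho'\langle G,\zeta\rangle\big)=\int\langle N_\rho,\zeta'\rangle.\end{aligned}$$
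Stability now implies
$$Q_\rho+2\int\langle N_\rho,\zeta'\rangle+\int|\zeta'|^2\ge0.$$
The derivatives $\zeta'$ are dense among the $L^2$ functions of mean zero. Taking the infimum over $\zeta$ proves (8).

For general $\rho$, use $\rho_n=\chi_n\rho$. Here $0\le\chi_n\le1$ is smooth, equals $1$ on $[2/n,2-2/n]$, vanishes outside $[1/n,2-1/n]$, and satisfies $|\chi_n'|\le2n$. Since $\rho(2)=0$, the functions $\rho_n$, $s\rho_n'$ and $\int_1^s\rho_n'G$ are uniformly bounded. They converge pointwise on $(0,2)$ to the corresponding functions for $\rho$. By dominated convergence, $Q_{\rho_n}\to Q_\rho$ and $N_{\rho_n}\to N_\rho$ in $L^2$. ∎

### 3.3 Loss of minimality after time $4R/\sqrt\Delta$

We need one elementary inequality of Hardy type. For $P:[0,1]\to\mathbb R^d$, write $\bar P=\int_0^1P$ and $\operatorname{Var}P=\int_0^1|P-\bar P|^2$.

**Lemma 2.** *Let $w\in C^2([0,1],\mathbb R^d)$ be a function of $u$ with $w(0)=0$. Put $n=uw'-w$ and $P=w'+3n$. Then*
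$$\int_0^1(u^{-2}+3)|n|^2\,du\le\operatorname{Var}P.$$

*Proof.* Every $b\in C^1([0,1],\mathbb R^d)$ satisfies
$$\int_0^1|(ub)'|^2=|b(1)|^2+\int_0^1u^2|b'|^2,\qquad\text{so}\qquad\operatorname{Var}\big((ub)'\big)=\int_0^1u^2|b'|^2.$$
Let $m=w/u$ and $a=u^{-1}\int_0^un$. Both are $C^1$ on $[0,1]$, with $a(0)=0$, $m'=n/u^2$ and $n=(ua)'$. Since $P=(u(m+3a))'$,
$$\operatorname{Var}P=\int_0^1\Big|\frac nu+3ua'\Big|^2=\int_0^1\frac{|n|^2}{u^2}+3|a(1)|^2+\int_0^1(6u+9u^2)|a'|^2.$$
Also $3\int|n|^2=3|a(1)|^2+3\int u^2|a'|^2$. The right side of the claimed inequality therefore exceeds the left side by $6\int u(1+u)|a'|^2\ge0$. ∎

> **Theorem 3 (Nesterov's path is a saddle point for every convex objective).** Let $f\in C^1(\mathbb R^d)$ be convex with a minimizer, and let $X$ be a Nesterov path with $\Delta>0$. If $T>4R/\sqrt\Delta$, then $X$ is a saddle point of $J$ on $[0,T]$. More precisely, there is $t_0\in(0,T)$ such that $X$ is a saddle point on $[t_1,t_2]$ whenever $0\le t_1\le t_0$ and $t_2\ge T$.

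*Proof.* Since $\nabla f(x_0)\ne0$, the velocity $V$ is nonzero on some subinterval of $(0,2)$. Take a bump function $\chi$ supported there and put $\rho=\chi\sin(ks)$. For large $k$ we have $Q_\rho>0$, so (9) gives a variation that increases the action.

It remains to show that $X$ is not stable on $(0,T)$. We assume that it is stable and prove $F(0)\le2R^2$. Since $F(0)=T^2\Delta/8$, this contradicts the hypothesis on $T$.

*Step 1: the choice of clock.* Take
$$\rho(s)=\begin{cases}1,&0\le s\le1,\\ s(2-s),&1\le s\le2.\end{cases}$$
Then
$$Q_\rho=-\tfrac12\int_0^1|V|^2+\int_1^2\big(\tfrac32s^4-2s^2\big)|V|^2.$$
A subscript $1$ will denote the value at $s=1$. On $[1,2]$ put $u=s-1$ and $w(u)=W(1+u)-X_1$, and define $n$ and $P$ as in Lemma 2.

On $[0,1]$ we have $N_\rho=-V$. On $[1,2]$, the relations $s^2V=sW'-W$ and $\rho'G=2uw''$ give
$$N_\rho=-s^2V-2n=X_1-P.$$
Hence, for every $c$,
$$\begin{aligned}\int_0^2|N_\rho-c|^2&=\int_0^1|V|^2+2\langle c,X_1-x_0\rangle+|c|^2+\operatorname{Var}P+|X_1-\bar P-c|^2\\&=\int_0^1|V|^2+\operatorname{Var}P-R^2+|X_1|^2-2\langle X_1,\bar P\rangle+|c-x_0|^2+|c+\bar P|^2.\end{aligned}$$
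Put $E_1=F_1+\frac12|V_1|^2$. By (6), $\frac32\int_0^1|V|^2=F(0)-E_1$. Dropping the last two squares above and applying Lemma 1, we obtain
$$F(0)\le E_1+R^2-|X_1|^2+2\langle X_1,\bar P\rangle-\operatorname{Var}P+\int_1^2\big(\tfrac32s^4-2s^2\big)|V|^2.\tag{10}$$

*Step 2: the energy identities.* Let $\Theta=8-3s-4/s$. Then $\Theta(1)=1$, $\Theta(2)=0$ and $(s^3\Theta)'=4s(1-3u^2)$. The last integral in (10) equals $-\int_1^2\Theta'\cdot\frac12s^4|V|^2$. By (6) and two integrations by parts, it is
$$\tfrac12|V_1|^2-\int_1^2s^3\Theta F'=E_1+\int_1^24s(1-3u^2)F.$$
Moreover, (7) gives
$$2E_1=2F_1+|Z_1-X_1|^2\le R^2-2\langle Z_1,X_1\rangle+|X_1|^2.$$
Substituting both facts into (10) yields
$$F(0)\le2R^2+2\langle X_1,\bar P-Z_1\rangle-\operatorname{Var}P+\int_1^24s(1-3u^2)F.\tag{11}$$

*Step 3: convexity on $[1,2]$.* Let $\lambda=2(1-u)(1+3u)\ge0$. The function $su\lambda$ vanishes at both endpoints, and
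$$\lambda+(su\lambda)'=4s(1-3u^2)+12su(1-u).$$
Using $F\ge0$, then integrating by parts, and then using $F\le\langle G,X\rangle$, we get
$$\int_1^24s(1-3u^2)F\le\int_1^2\lambda\,(F-suF')\le\int_1^2\lambda\,\langle G,X-suV\rangle.$$
Here $G=-w''$ and $X-suV=W-uW'=X_1-n$. We evaluate the two resulting terms separately.

First, $\int_0^1w=\int_0^1(1-u)w'$, so $\bar P=\int_0^1(6u-2)w'$. It follows that
$$-\int_0^1\lambda w''\,du=2Z_1+\int_0^1(4-12u)w'\,du=2(Z_1-\bar P).$$
Second, $n'=uw''$ and $n=O(u^2)$, so
$$\int_0^1\lambda\langle w'',n\rangle\,du=-\frac12\int_0^1\Big(\frac\lambda u\Big)'|n|^2\,du=\int_0^1(u^{-2}+3)|n|^2\,du.$$
By Lemma 2, the last integral in (11) is therefore at most $2\langle X_1,Z_1-\bar P\rangle+\operatorname{Var}P$. Thus $F(0)\le2R^2$. ∎

**Corollary 4 (Quadratic growth).** *If in addition $f-f^*\ge\frac\mu2\operatorname{dist}(\cdot,\arg\min f)^2$, then $X$ is a saddle point on $[0,T]$ for every $T>\sqrt{32/\mu}$.*

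*Proof.* The assumption gives $16R^2/\Delta\le32/\mu$. ∎

**Remark on the method.** The proof adds convexity inequalities with chosen weights until only squares remain, in the spirit of performance estimation (Drori and Teboulle, 2014). The additional ingredient is (8). The function $\rho$ was chosen to make (8) an equality in the limit of the examples that follow.

### 3.4 Optimality of the constant

> **Proposition 5 (The constant $4$ is sharp).** For every $d\ge1$ and $0<C<4$, there are a convex $f\in C^\infty(\mathbb R^d)$, with Lipschitz gradient and a minimizer, and a point $x_0$ with $\Delta>0$, whose Nesterov path is a strict local minimizer on every interval $[t_1,t_2]\subset[0,CR/\sqrt\Delta]$.

*Proof.* Fix $0<\varepsilon<1/2$. Choose a smooth convex $g$ with $g=0$ on $(-\infty,0]$ and $g'=1$ on $[\varepsilon,\infty)$. Let $v$ be a unit vector, $f(y)=g(\langle v,y\rangle)$ and $x_0=(\frac12+\varepsilon)v$. Then $R\le\frac12+\varepsilon$ and $\Delta\ge\frac12$.

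Use the time $s=t^2/4$, for which $\tilde f=f$. The path has the form $x(s)v$, with $x(s)=\frac12+\varepsilon-\frac s2$ on $[0,1]$. Since $g'\ge0$, equation (5) gives $s^2x'\le-\frac12$ for $s\ge1$. Hence $x(s)\le0$ for $s\ge\sigma:=1/(1-2\varepsilon)$.

The curvature $H(s)=g''(x(s))$ thus vanishes outside $[1,\sigma]$. On that interval $1/s\le2\sigma|x'|$, so
$$\int_0^\infty\frac Hs\,ds\le2\sigma\int_0^\infty H|x'|\,ds=2\sigma.$$

We now argue as in Lyapunov's classical disconjugacy criterion. Take a displacement $h$ on a subinterval of $\{0\le s\le S\}$, extend it by zero, and set $k=sh$. The Lipschitz function $k$ vanishes at $0$ and $S$, so
$$|k(s)|^2\le\min(s,S/4)\int_0^S|k'|^2.$$
Taylor's theorem gives $D_f(X+h,X)\le\frac12(H+\omega)|h|^2$, where the constant $\omega$ tends to zero with $\max|h|$. By (4), written in the variable $s$,
$$A[X+h]-A[X]\ge\frac12\int_0^S\Big(|k'|^2-\frac{H+\omega}s|k|^2\Big)\ge\frac12\Big(1-\frac{\sigma S}2-\omega S\Big)\int_0^S|k'|^2.$$
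So the path is a strict local minimizer if $S<2/\sigma$, that is, if $t_2^2<8(1-2\varepsilon)$. Finally, $C^2R^2/\Delta\le\frac12C^2(1+2\varepsilon)^2$, which is less than $8(1-2\varepsilon)$ for small $\varepsilon$. ∎

### 3.5 Short intervals and the quadratic case

For completeness we record a routine comparison argument. It extends the short-interval statement of Zhang et al. (2021) beyond quadratics and lowers their constant $\sqrt{40}$. Let $j\approx3.832$ be the first positive zero of the Bessel function $\mathcal J_1$.

**Proposition 6.** *Let $0<t_1<t_2$ and $\ell=t_2-t_1$. If $\nabla f$ is $L$-Lipschitz and $\ell\le\pi/\sqrt L$, then $X$ is the unique global minimizer of $J$ with its endpoints. If $f$ is quadratic with largest Hessian eigenvalue $L$ and $\ell>j/\sqrt L$, then $X$ is a saddle point.*

*Proof.* With $y=t^{3/2}h$, formula (4) gives
$$J[X+h]-J[X]\ge\frac12\int_{t_1}^{t_2}\Big(|\dot y|^2+\Big(\frac3{4t^2}-L\Big)|y|^2\Big)\,dt.$$
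Wirtinger's inequality proves the first claim.

For a quadratic, equality holds when $h$ is parallel to a top eigenvector $v$. Put $z=t-t_1$ and $y=\sqrt z\,\mathcal J_1(jz/\ell)\,v$, so that $-\ddot y+\frac3{4z^2}y=(j/\ell)^2y$. Since $z\le t$, the increment is at most $\frac12(j^2/\ell^2-L)\int|y|^2<0$. A rapidly oscillating $y$ gives a positive increment. Both displacements can be scaled to be arbitrarily small. ∎

## 4 The action of the Bregman Lagrangian for a general mirror map

Let $\Omega\subset\mathbb R^d$ be open and convex. A *mirror map* is a function $\psi\in C^2(\Omega)$ with $\nabla^2\psi\succ0$ and $\nabla\psi(\Omega)=\mathbb R^d$. Its gradient is then a diffeomorphism onto $\mathbb R^d$. Examples are $\frac12|x|^2$ and the negative entropy on the positive orthant. In this section $f\in C^1(\Omega)$ is convex and has a minimizer $x^*\in\Omega$. We normalize $f^*=0$.

In (3), assume that $\dot\gamma=e^\alpha$, that $\dot\beta=\theta e^\alpha$ for a constant $\theta\in(0,1]$, and that $\gamma$ ranges over $\mathbb R$. The polynomial and exponential families of Wibisono et al. (2016) have $\theta=1$. Euclidean damping $r/t$ with $r\ge3$ corresponds to $e^\gamma=t^{r-1}$ and $\theta=2/(r-1)$.

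We take $\tau=\gamma$ as the time variable, and dots now denote $d/d\tau$. After a positive constant is absorbed into $f$, the action is
$$J[Y]=\int e^\tau\big(D_\psi(Y+\dot Y,Y)-e^{\theta\tau}f(Y)\big)\,d\tau.$$
A *Bregman path* is given by curves $X,Z\in C^1(\mathbb R,\Omega)$ solving the Euler–Lagrange equation from rest:
$$Z=X+\dot X,\qquad\frac d{d\tau}\nabla\psi(Z)=-e^{\theta\tau}\nabla f(X),\qquad X,Z\to x_0\ \text{ as }\tau\to-\infty.\tag{12}$$
As before, $x_0\in\Omega$ is not a minimizer, so the path is not constant.

Since $e^\tau D_\psi(Y+\dot Y,Y)=e^\tau\psi(Y+\dot Y)-\frac d{d\tau}(e^\tau\psi(Y))$, the analogue of (4) is
$$J[X+h]-J[X]=\int e^\tau\big(D_\psi(Z+h+\dot h,Z)-e^{\theta\tau}D_f(X+h,X)\big)\,d\tau.\tag{13}$$

### 4.1 Changing the clock

Put $U=\dot X$, $F=f(X)$, $G=\nabla f(X)$, and
$$a=\langle U,\nabla^2\psi(Z)U\rangle,\qquad p=D_\psi(X,Z),\qquad q=D_\psi(Z,X).$$
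Differentiating $p$ along (12) gives
$$\dot p+p+q=-e^{\theta\tau}\dot F.\tag{14}$$

**Lemma 7.** *Let $\eta\in C_c^1(\mathbb R)$ and $\phi=\tau+\varepsilon\eta$. Then $J[X\circ\phi^{-1}]-J[X]=\frac12\varepsilon^2\mathcal Q(\eta)+o(\varepsilon^2)$, where*
$$\mathcal Q(\eta)=\int e^\tau\big(a\dot\eta^2+2\theta p\,\eta\dot\eta-\theta q\,\eta^2\big)\,d\tau.$$

*Proof.* Let $k_\tau(y)=yD_\psi(X+U/y,X)$. At $y=1$, this function and its first two derivatives equal $q$, $-p$ and $a$. A substitution and an integration by parts give
$$J[X\circ\phi^{-1}]=\text{const}+\int e^\phi k_\tau(\dot\phi)\,d\tau+\frac1{1+\theta}\int e^{(1+\theta)\phi}\dot F\,d\tau.$$
This is $C^2$ in $\varepsilon$. By (14), $\int e^{(1+\theta)\tau}\dot Fg=\int e^\tau(p\dot g-qg)$ for every $g\in C_c^1$. Taking $g=\eta$ shows that the first derivative vanishes at $\varepsilon=0$. Taking $g=\eta^2$ shows that the second derivative there is
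$$\int e^\tau(q\eta^2-2p\eta\dot\eta+a\dot\eta^2)+(1+\theta)\int e^\tau(2p\eta\dot\eta-q\eta^2)=\mathcal Q(\eta).\qquad∎$$

In particular, a rapidly oscillating $\eta$ increases the action on any interval where $X$ is not constant.

### 4.2 Stable paths are asymptotically Euclidean

The Lyapunov function of Wibisono et al. (2016) satisfies
$$\frac d{d\tau}\big(D_\psi(x^*,Z)+e^{\theta\tau}F\big)=e^{\theta\tau}\big(\theta F-\langle G,X-x^*\rangle\big)\le-(1-\theta)e^{\theta\tau}F.\tag{15}$$
Thus $F\to0$ and $D_\psi(x^*,Z)$ is bounded. For all $y,z\in\Omega$, convexity gives
$$D_\psi(x^*,z)\ge\psi(x^*)-\psi(y)+\langle\nabla\psi(z),y-x^*\rangle.$$
Letting $y$ range over a small ball about $x^*$ shows that $\nabla\psi(Z)$ is bounded. Hence $Z$ stays in a compact convex set $K\subset\Omega$, and so does $X=\int_{-\infty}^\tau e^{\sigma-\tau}Z(\sigma)\,d\sigma$. Consequently $U$ is bounded, and each of $a,p,q$ lies between two positive multiples of $|U|^2$.

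**Lemma 8.** *If a Bregman path is stable on some half-line $(\tau_1,\infty)$, then $U\to0$ as $\tau\to\infty$.*

*Proof.* Let $E=p+e^{\theta\tau}F$. By (14),
$$\dot E=-(p+q)+\theta e^{\theta\tau}F\le-E+2e^{\theta\tau}F.\tag{16}$$
So $E\to0$, and hence $U\to0$, provided that $e^{\theta\tau}F$ is integrable or tends to zero. For $\theta<1$, integrability follows from (15).

Now let $\theta=1$. Below, $C$ denotes constants independent of $m$ and $\delta$. Fix a smooth compactly supported $\chi$ equal to $1$ on $[0,1]$, and a vector $v$. Apply stability and (13) to $h=\delta\chi(\tau-m)v$. For each large $m$ and all sufficiently small $\delta>0$, we get
$$\int_m^{m+1}D_f(X+\delta v,X)\,d\tau\le C\delta^2e^{-m}.\tag{17}$$

Let $M=\sup|U|$, and let $\mathcal V$ be the vertex set of a polytope containing the ball of radius $2M$ about the origin. The function $D_f(\cdot,X(\tau))$ is convex and nonnegative. Its gradient at $X(\tau+\delta)$ is $G(\tau+\delta)-G(\tau)$, and $|X(\tau+\delta)-X(\tau)|\le M\delta$. Therefore
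$$M\delta\,|G(\tau+\delta)-G(\tau)|\le\max_{|y-X(\tau)|\le2M\delta}D_f(y,X(\tau))\le\sum_{v\in\mathcal V}D_f(X(\tau)+\delta v,X(\tau)).$$
By (17), $\delta^{-1}\int_m^{m+1}|G(\tau+\delta)-G(\tau)|\,d\tau\le Ce^{-m}$. Since $G$ is continuous, letting $\delta\to0$ shows that its oscillation on $[m,m+1]$ is at most $Ce^{-m}$.

The integrals $\int_m^{m+1}e^\tau G\,d\tau$ are bounded by (12), because $\nabla\psi(Z)$ is bounded. It follows that $|G|\le Ce^{-\tau}$ for large $\tau$. Convexity now gives $e^\tau F\le C\operatorname{dist}(X,\arg\min f)$. This tends to zero, since $F\to0$ and $X$ stays in $K$. ∎

For such a path, the uniform continuity of $\nabla^2\psi$ on $K$ gives $p=(\frac12+o(1))a$ and $q=(\frac12+o(1))a$ as $\tau\to\infty$. Wherever $\dot\eta=-\lambda\eta$ for a fixed number $\lambda$, the integrand of $\mathcal Q$ is therefore
$$e^\tau\eta^2a\,\big(\kappa(\lambda)+o(1)\big),\qquad\kappa(\lambda)=\lambda^2-\theta\lambda-\frac\theta2.\tag{18}$$
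The rate $\lambda=\frac12$ is borderline for the integrability of $e^\tau\eta^2$, and $\kappa(\frac12)=\frac14-\theta$. This accounts for the threshold in the next theorem.

### 4.3 The threshold $\theta=1/4$

> **Theorem 9 (Saddle points for every mirror map).** Let $\psi$ be a mirror map and $0<\theta\le1$.
>
> (i) Suppose that $\theta>1/4$, or that $\theta=1/4$ and $\psi$ is quadratic. Then each Bregman path is a saddle point on $[\tau_1,\tau_2]$ whenever $-\tau_1$ and $\tau_2$ are large enough.
>
> (ii) Suppose that $\theta>1/4$. Then each Bregman path has at least one of two properties. Either, for every $\tau_1$, it is a saddle point on $[\tau_1,\tau_2]$ for all large $\tau_2$; or $f(X)-f^*=O(e^{-\sigma\tau})$ for every $\sigma<1+\sqrt{\theta^2+2\theta}$.
>
> (iii) Suppose that $\theta<1/4$. Then for every $x_0\in\Omega$ there are a convex $C^2$ objective, with Lipschitz gradient and a minimizer in $\Omega$, and a nonconstant Bregman path from $x_0$ that is a strict local minimizer on every compact interval.

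*Proof.* If $X$ is stable on $I$, Lemma 7 gives $\mathcal Q(\eta)\ge0$ for $\eta\in C_c^1(I)$. By mollifying and cutting off on unit intervals, this extends to every locally Lipschitz $\eta$ whose support lies in $I$ and for which $\int e^\tau a(\eta^2+\dot\eta^2)<\infty$. We call such an $\eta$ admissible.

*(i)* It suffices to exclude stability on $\mathbb R$, so assume it. If $\theta>1/4$, choose $\nu>\frac12$ with $\kappa(\nu)<0$. The function
$$\eta=\min\big(1,e^{-\nu(\tau-m)}\big)$$
is admissible. For large $m$, (18) shows that the integrand of $\mathcal Q$ is nonpositive on $(m,\infty)$. Hence
$$\mathcal Q(\eta)\le-\theta\int_{-\infty}^me^\tau q\,d\tau<0,$$
which is a contradiction.

If $\theta=1/4$ and $\psi$ is quadratic, then $p=q=a/2$. Equations (15) and (16) give $\int_0^\infty a<\infty$, so the same $\eta$ is admissible with $\nu=\frac12$. The integrand now vanishes on $(m,\infty)$, and we reach the same contradiction.

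*(ii)* If $X$ is eventually constant, then $F$ is eventually zero and the second property holds. If $X$ is nonconstant and unstable on every half-line $(\tau_1,\infty)$, the first property holds. So assume that $X$ is stable on some $(\tau_1,\infty)$.

The smaller root of $\kappa$ is $\lambda_-=\frac12(\theta-\sqrt{\theta^2+2\theta})$. Fix $\lambda\in(\lambda_-,\frac12)$, so that $\kappa(\lambda)<0$, and take $\nu$ as in (i). Choose $\tau_0>\tau_1+1$ so large that, for $\tau\ge\tau_0$, the error in (18) is at most $\frac12|\kappa|$ for both rates $\lambda$ and $\nu$.

For $m>\tau_0$, define a continuous function $\eta$ as follows. It vanishes before $\tau_0-1$, is affine on $[\tau_0-1,\tau_0]$, equals $e^{-\lambda\tau}$ on $[\tau_0,m]$, and equals $e^{-\lambda m-\nu(\tau-m)}$ afterwards. Then
$$0\le\mathcal Q(\eta)\le C-\tfrac12|\kappa(\lambda)|\int_{\tau_0}^me^{(1-2\lambda)\tau}a\,d\tau,$$
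with $C$ independent of $m$. So the integral converges as $m\to\infty$.

By (16), the derivative of $e^{-\theta\tau}E$ is $-e^{-\theta\tau}((1+\theta)p+q)$. Since $E\to0$,
$$F(\tau)\le e^{-\theta\tau}E(\tau)\le C\int_\tau^\infty e^{-\theta\xi}a(\xi)\,d\xi=O\big(e^{-(1+\theta-2\lambda)\tau}\big).$$
As $\lambda\downarrow\lambda_-$, the exponent increases to $1+\sqrt{\theta^2+2\theta}$.

*(iii)* We construct the path first and then the objective. Fix a unit vector $v$ and a small $\varepsilon>0$, and let $g(\tau)=(1+e^{\tau/4})^{-1}$. Define $Z$ and $X$ by
$$\nabla\psi(Z(\tau))=\nabla\psi(x_0)-\varepsilon v\int_{-\infty}^\tau e^{\theta\xi}g(\xi)\,d\xi,\qquad X(\tau)=\int_{-\infty}^\tau e^{\xi-\tau}Z(\xi)\,d\xi.$$
The first integral is bounded because $0<\theta<1/4$. Thus $X$ and $Z$ have a common limit in $\Omega$ as $\tau\to\infty$, and $Z\to x_0$ uniformly as $\varepsilon\to0$. Let $b_-$ and $b_+$ be the infimum and supremum of $b=\langle v,\nabla^2\psi(Z)^{-1}v\rangle$. Then $b_+/b_-\to1$ as $\varepsilon\to0$.

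The coordinate $x=\langle v,X\rangle$ is strictly decreasing, because
$$-\dot x=\varepsilon e^{-\tau}\int_{-\infty}^\tau e^{(1+\theta)\xi}\,b\,g\,d\xi.$$
On its range, define a convex function $\varphi$ by $\varphi'(x(\tau))=\varepsilon g(\tau)$. Then $\varphi''(x)=\varepsilon\dot g/\dot x$. Since $|\dot g|=\frac14g(1-g)$,
$$\frac d{d\tau}\big(e^{(1+\theta)\tau}|\dot g|\big)=\tfrac14(1-g)\big(\tfrac34+\theta+\tfrac g2\big)e^{(1+\theta)\tau}g\le c\,e^{(1+\theta)\tau}g,\qquad c=\tfrac14\big(\tfrac34+\theta\big)<\tfrac14.$$
Integrating from $-\infty$ gives
$$e^{\theta\tau}\varphi''(x(\tau))\le c/b_-.\tag{19}$$

By (19), $\varphi''(x(\tau))\to0$ as $\tau\to\infty$. As $\tau\to-\infty$, it is $O(e^{(1/4-\theta)\tau})$ and again tends to zero. Extend $\varphi'$ by the constants $0$ and $\varepsilon$. This gives a convex $\varphi\in C^2(\mathbb R)$ with bounded second derivative. For $f(y)=\varphi(\langle v,y\rangle)$, the curve $X$ solves (12), and its limit is a minimizer.

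Every displacement satisfies Hardy's inequality
$$\int e^\tau|h|^2\le4\int e^\tau|h+\dot h|^2,$$
as the substitution $h=e^{-\tau/2}z$ shows. Apply it to $\langle v,h\rangle$, and use (19) together with $\langle v,y\rangle^2\le b\,\langle y,\nabla^2\psi(Z)y\rangle$. We obtain
$$\int e^{(1+\theta)\tau}\langle h,\nabla^2f(X)h\rangle\le\frac{4cb_+}{b_-}\int e^\tau\langle h+\dot h,\nabla^2\psi(Z)(h+\dot h)\rangle.$$
Choose $\varepsilon$ so that $4cb_+/b_-<1$. On each compact interval, the quadratic part of (13) is then at least a positive multiple of $\int(|h|^2+|\dot h|^2)$. Since $f$ and $\psi$ are $C^2$, the remainder is of smaller order as $h\to0$ in $C^1$. Hence $X$ is a strict local minimizer. ∎

**Remark on damping $r/t$.** In Euclidean geometry with $r\ge3$, parts (i) and (iii) say that every nonconstant path loses minimality exactly when $r\le9$. This matches the critical dimension $10$ in the elliptic results of Section 1. For $d=1$ and $f\in C^2$, the Euclidean case of Theorem 9 is essentially due to Cabré and Capella (2004) and Villegas (2007, 2014).

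**Remark on late intervals.** For equation (1), the second property in (ii) reads $f(X(t))-f^*=O(t^{-k})$ for every $k<2+2\sqrt3$. On a quadratic, the Bessel solution gives $\limsup t^3(f(X(t))-f^*)>0$. So (ii) recovers the saddle point statement of Zhang et al. (2021) for every $t_1$. The quartic of Morteza and Wright (2026) has a gap of order $t^{-8}$, and it shows that the second property cannot be omitted.

## 5 Discussion and open questions

1. **Minimality ends early.** At $T=4R/\sqrt\Delta$, the guarantee $2R^2/T^2$ equals $\Delta/8$. On any horizon for which this guarantee certifies more than an eightfold reduction of the gap, the path is already a saddle point.
2. **No curvature assumption is needed.** Theorem 3 applies to arbitrarily flat minima and to objectives without second derivatives. The nearly extremal objectives are smoothed hinge functions.
3. **Mirror maps do not move the threshold.** For the standard scaling $\theta=1$, no mirror map makes the path a minimizer over all horizons. Adding a total time derivative to the Lagrangian does not help either, since it leaves all fixed-endpoint increments unchanged.

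**Cases not covered.** We have not settled $\theta=1/4$ for nonquadratic $\psi$, nor the case of a time-dependent ratio $\dot\beta/\dot\gamma$. Theorem 9 gives no explicit time, and the sharp analogue of Theorem 3 for damping $r\neq3$ is left open. The assumption of a minimizer inside $\Omega$ cannot simply be removed: for linear $f$, formula (13) shows that every path is a global minimizer.

## 6 Conclusion

For every differentiable convex objective with a minimizer, a nonconstant Nesterov path is a saddle point of the action on $[0,T]$ once $T>4R/\sqrt\Delta$, and this constant is the best possible. Loss of minimality also holds for every mirror map when the scaling ratio exceeds $1/4$, and it can fail for every mirror map below that value.
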